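# Approximate discrete variable representations of almost linear size for hyperbolically reduced Hermite bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a full tensor-product Hermite basis, Gauss–Hermite quadrature gives a unitary map from coefficients to weighted point values. For a hyperbolically reduced basis with $n$ elements, an exact isometry needs $n^2$ points, up to logarithms. We show that this obstruction disappears if a small defect $\varepsilon$ is allowed. In every fixed dimension $N\ge2$, and for $n^{-a}\le\varepsilon\le1/2$ with any fixed $a$, the least number of nodes of a positive quadrature rule with defect $\varepsilon$ is of exact order $n\ln(1/\varepsilon)$. An explicit rule with $\mathcal O(n\ln n)$ nodes has defect $n^{-a}$ and admits an approximate transform of quasi-linear arithmetic cost. It yields a Hermitian grid discretization of the Schrödinger equation in which the potential is diagonal. For bounded continuous perturbations of the harmonic oscillator, this discretization has the optimal convergence rate up to logarithms, provided that the solution and its product with the perturbation have mixed Hermite regularity of order $\beta>1/4$. On the torus we prove an order barrier instead: a unitary method on $M$ weighted nodes reproduces the point values of free solutions of mixed smoothness $\beta$ with a worst-case error of at least $cM^{-\beta/2-1/4}$.

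## Introduction

This paper concerns grid methods for the Schrödinger equation

$$
i\,\partial_t\psi=H_0\psi+W(x,t)\psi,\qquad H_0=\tfrac12(-\Delta+|x|^2),\qquad x\in\mathbb R^N, \tag{1}
$$

with a real potential $W$ and $N\ge2$. With a full tensor-product Hermite basis, the transform to the Gauss–Hermite grid is unitary. On that grid every potential is diagonal and the Hamiltonian is Hermitian. This is the discrete variable representation (DVR), see [19]. To lower the cost, one restricts the basis to the hyperbolic cross

$$
\mathcal K=\{\mathbf k\in\mathbb N^N:\ \langle\mathbf k\rangle\le K\},\qquad \langle\mathbf k\rangle=\prod_{l=1}^N(1+k_l),
$$

whose size is of order $K(\ln K)^{N-1}$, see [7]. We ask how large a grid has to be if this basis is to keep the DVR structure.

The existing methods give up part of that structure or part of the accuracy. Sparse grid collocation [17] does not give a Hermitian matrix, a difficulty stressed in [20, Chapter III.1.4]. Smolyak quadrature [2] has weights of both signs in general. Rank-1 lattices restore unitarity for periodic problems [22], but sampling on them attains only half of the optimal order [8]. Nonproduct DVRs have been sought by approximate simultaneous diagonalization [10] and through commuting extensions of the coordinate matrices [11].

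Our starting point is the work of Brumm [6], who inserts the reduced coordinate matrices into a polynomial approximation of $W$. On the full index set, this coincides with Gauss–Hermite quadrature [6, Lemma 1]. He explains why no such identity should be expected on a reduced set, and his error bounds require a potential that is much smoother than the solution.

We show that the identity does survive, up to an arbitrarily small error, on a slightly larger grid. Let $M(K,\varepsilon)$ be the least number of nodes of a positive quadrature rule for which the discrete Gram matrix of the reduced basis is within $\varepsilon$ of the identity in the spectral norm. Our main result, Theorem 3, is

$$
M(K,\varepsilon)\asymp|\mathcal K|\,\ln(1/\varepsilon)\qquad\text{for }K^{-a}\le\varepsilon\le\tfrac12, \tag{2}
$$

with constants depending only on $N$ and $a$. The best earlier bounds known to us are those for an arbitrary $n$-dimensional space: $\mathcal O(n/\varepsilon^2)$ nodes by [5], and $n^2+1$ nodes for $\varepsilon=0$, see [4]. Bartel [3] has shown that $\min(n^2,n/\varepsilon^2)$ is the true worst-case order. These bounds are quadratic as soon as $\varepsilon\le n^{-1/2}$.

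The reason for (2) is that Hermite functions are localized in position as well as in frequency. For $j\le k$, the product $\varphi_j\varphi_k$ has frequencies of size $\sqrt k$ but lives on an interval of length about $\sqrt j$. It therefore makes only about $\sqrt{jk}$ oscillations. For two indices in $\mathcal K$, these geometric means multiply to at most $K$. Admissible lattices [16] turn this observation into a quadrature rule.

The rule gives a Hermitian discretization of (1) and a unitary split-step method. Both use only point values of $W$. Theorem 2 bounds the spatial error on $\mathcal O(|\mathcal K|\ln K)$ nodes by $CK^{-\beta}(\ln K)^{(N-1)/2}$, if $W$ is bounded and continuous and $\psi$ and $W\psi$ have mixed Hermite regularity $\beta>1/4$. If $\psi$ has regularity $\beta+1$, continuity of $W$ suffices. Theorem 4 shows that the periodic counterpart is false for $\beta>1/2$, whatever the nodes. Thus the loss of order for unitary methods on the torus is not peculiar to lattices.

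Several ingredients are known. Adapting a grid to the local momentum is the idea of the mapped Fourier method [15]. Dũng and Nguyen [14] assemble Frolov rules by a partition of unity to integrate functions against the Gaussian measure. Our lower bounds adapt the Fejér kernel argument of Cassels and Montgomery, see [21]. The quadratic bound for exact rules has a trigonometric counterpart in [18], and the fast transform follows the pattern of [12].

The results are asymptotic in $K$ for fixed $N$, and our constants grow rapidly with $N$. Operations are counted in exact arithmetic, after precomputation of data that depend only on $N$, $K$ and $\varepsilon$. We neither analyze rounding errors nor report numerical experiments. For $\varepsilon$ below every power of $K$, our upper and lower bounds no longer match.

Section 1 constructs the rule and the grid equation. Section 2 treats time stepping, and Section 3 the fast transform. Section 4 contains the error analysis. Section 5 proves (2), and Section 6 deals with the torus.

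## 1 Semi-discretization in space

Throughout, $\mathbb N=\{0,1,\dots\}$, $K\ge2$ is an integer and $0<\varepsilon\le1/2$. Positive constants $c,C$ depend only on $N$, and on $a$ or $\beta$ where these occur. The symbol $\|\cdot\|$ denotes the $L^2$, Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Boxes are axis-parallel, and $\hat f(\tau)=\int f(x)e^{-i\tau\cdot x}dx$.

### 1.1 Hermite basis

The orthonormal Hermite functions satisfy $-\varphi_k''+x^2\varphi_k=(2k+1)\varphi_k$ and, with $\varphi_{-1}=0$,

$$
\varphi_k'=\sqrt{k/2}\,\varphi_{k-1}-\sqrt{(k+1)/2}\,\varphi_{k+1}=\sqrt{2k}\,\varphi_{k-1}-x\varphi_k. \tag{3}
$$

We use the standard facts $|\varphi_k|\le1$ (see [1, 22.14.17]), $|\hat\varphi_k|=\sqrt{2\pi}\,|\varphi_k|$, $\|x\varphi_k\|^2=k+\frac12$ and $\|x^2\varphi_k\|^2\le2(k+1)^2$. The differential equation gives

$$
\|u'\|^2\le2q\|u\|^2\qquad\text{for }u\in\operatorname{span}\{\varphi_k:k<q\}. \tag{4}
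$$

Put $\Pi_q(x,y)=\sum_{k<q}\varphi_k(x)\varphi_k(y)$ for $q\ge1$. The following estimates are classical, and we include short proofs.

**Lemma 1.**

(i) *If $x^2\ge6k$, then $|\varphi_k(x)|\le e^{-x^2/12}$.*

(ii) *For $L>0$, we have $\int_{-L}^L\varphi_k^2\le2L(k+\frac12)^{-1/2}$.*

(iii) *We have $\Pi_q(x,x)\le\sqrt{2q}$ for all $x$, and $\Pi_q(x,x)\ge\sqrt q/128$ for $x^2\le q/32$.*

*Proof.* Mehler's formula

$$
\sum_k r^k\varphi_k(x)^2=(\pi(1-r^2))^{-1/2}\exp\Big(-\frac{1-r}{1+r}x^2\Big)
$$

with $r=1/2$ gives $\varphi_k(x)^2\le2^ke^{-x^2/3}$. This proves (i).

Let $\kappa=k+\frac12$ and $E=(\varphi_k')^2+(2\kappa-x^2)\varphi_k^2$. Then $E'=-2x\varphi_k^2$, so

$$
E(x)=\int_{|y|>|x|}|y|\,\varphi_k(y)^2\,dy\le\sqrt\kappa .
$$

Hence $\varphi_k(x)^2\le\kappa^{-1/2}$ for $x^2\le\kappa$. This proves (ii) for $L^2\le\kappa$, and (ii) is trivial otherwise.

The upper bound in (iii) follows from $|u(x)|^2\le\|u\|\|u'\|$ and (4), with $u=\Pi_q(\cdot,x)$. For $|x|\le\sqrt\kappa/4$, the integral formula and (ii) give $E(x)\ge\sqrt\kappa/8$. On the same interval, (3) gives $E\le4\kappa(\varphi_{k-1}^2+\varphi_k^2)$. Thus $\varphi_{k-1}^2+\varphi_k^2\ge1/(32\sqrt\kappa)$ there. Now sum over the indices $k<q$ with $\kappa\ge q/2$, of which there are at least $q/2$. ∎

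### 1.2 Quadrature for a reduced index set

Let $\varphi_{\mathbf k}(x)=\prod_l\varphi_{k_l}(x_l)$ and $\mathcal V_K=\operatorname{span}\{\varphi_{\mathbf k}:\mathbf k\in\mathcal K\}$. We write $P$ for the orthogonal projection onto $\mathcal V_K$. Besides $|\mathcal K|\asymp K(\ln K)^{N-1}$, we use the bound

$$
\#\{\mathbf k\in\mathbb N^d:\langle\mathbf k\rangle\le s\}\le s(1+\ln s)^{d-1},\qquad s\ge1, \tag{5}
$$

which follows by induction on $d\ge1$.

A *rule* is a measure $\mu=\sum_{m=1}^M\omega_m\delta_{\xi_m}$ with weights $\omega_m>0$. Nodes may coincide. Its sampling operator, transform matrix and Gram matrix are

$$
Su=\big(\sqrt{\omega_m}\,u(\xi_m)\big)_{m=1}^M,\qquad F=(S\varphi_{\mathbf k})_{\mathbf k\in\mathcal K},\qquad G=F^TF .
$$

The rule is *$\varepsilon$-accurate* if $\|G-I\|\le\varepsilon$. Equivalently,

$$
(1-\varepsilon)\|u\|^2\le\int|u|^2d\mu\le(1+\varepsilon)\|u\|^2\qquad\text{for all }u\in\mathcal V_K. \tag{6}
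$$

We let $M(K,\varepsilon)$ be the least $M$ for which such a rule exists.

Exactness is expensive. If $G=I$, the rule integrates $x_1^ix_2^je^{-|x|^2}$ exactly for all $i,j<K$. If also $M<\lceil K/2\rceil^2$, some nonzero real polynomial $g(x_1,x_2)$ of degree less than $\lceil K/2\rceil$ in each variable vanishes at all nodes. The rule then fails for $g^2e^{-|x|^2}$. Hence $G=I$ forces $M\ge K^2/4$.

### 1.3 Construction of the rule

*Lattices:* Fix a lattice $\Gamma\subset\mathbb R^N$ of covolume one and a number $\gamma>0$ such that $\prod_l|x_l|\ge\gamma$ for every nonzero point $x$ of $\Gamma$ or of its dual $\Gamma^*$. The rescaled Minkowski embedding of the integers of a totally real number field of degree $N$ has this property. Indeed, both lattices are rescaled fractional ideals, and the product of the coordinates is proportional to the field norm.

For $\delta>0$, put $\Gamma_\delta=\delta^{1/N}\Gamma$ and $\Gamma_\delta'=2\pi\delta^{-1/N}\Gamma^*$. A box of volume less than $\gamma/\delta$ contains at most one point of $\Gamma_\delta'$. A box of volume less than $\gamma\delta$ contains at most one point of $\Gamma_\delta$. Slicing an arbitrary box $Q$ therefore gives

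$$
\delta\,\#(\Gamma_\delta\cap Q)\le\delta+|Q|/\gamma. \tag{7}
$$

*Windows:* Let

$$
\Lambda=\lceil C_0\ln(K/\varepsilon)\rceil,\qquad L_\nu=2^{\nu+3}\sqrt\Lambda\quad(\nu\in\mathbb N),
$$

where $C_0=C_0(N)\ge2$ is sufficiently large. Put $I_0=[-L_0,L_0]$ and $I_\nu=\{L_{\nu-1}<|x|\le L_\nu\}$ for $\nu\ge1$. Let $b$ be the $\Lambda$-fold convolution of the uniform probability density on $[-\Lambda^{-1/2},\Lambda^{-1/2}]$. It is supported in $[-\sqrt\Lambda,\sqrt\Lambda]$.

The functions $\chi_\nu=1_{I_\nu}*b$ are continuous and nonnegative, and they sum to one. On the support of $\chi_\nu$ we have $|x|\le2L_\nu$, and also $|x|\ge L_\nu/4$ if $\nu\ge1$. An interval of length one meets at most two supports. Moreover,

$$
|\hat\chi_\nu(\tau)|\le2L_\nu\min\big(1,\sqrt\Lambda/|\tau|\big)^{\Lambda}. \tag{8}
$$

*Cells:* For a *cell* $\boldsymbol\nu\in\mathbb N^N$, let $z=z(\boldsymbol\nu)$ be the number of its zero components, and set

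$$
\chi_{\boldsymbol\nu}(x)=\prod_l\chi_{\nu_l}(x_l),\qquad 
\ell_{\boldsymbol\nu}=\prod_{l:\,\nu_l\ge1}L_{\nu_l},\qquad 
\delta_{\boldsymbol\nu}=\frac{\gamma\,\ell_{\boldsymbol\nu}}{200^N\Lambda^{z/2}K}.
$$

The cell is *active* if $\ell_{\boldsymbol\nu}^2\le96^NK$. Our rule is

$$
\int f\,d\mu=\sum_{\boldsymbol\nu\text{ active}}\ \delta_{\boldsymbol\nu}\sum_{\xi\in\Gamma_{\delta_{\boldsymbol\nu}}}\chi_{\boldsymbol\nu}(\xi)f(\xi), \tag{9}
$$

with terms of weight zero omitted.

*Size:* The support of $\chi_{\boldsymbol\nu}$ lies in a box of volume at most $C\ell_{\boldsymbol\nu}\Lambda^{z/2}$. By (7), the cell has at most $CK\Lambda^z$ nodes. Active cells satisfy $\nu_l\le C\ln K$ for all $l$. Summing over $z$, we obtain

$$
M\le CK(\Lambda+\ln K)^N\le CK\ln^N(K/\varepsilon). \tag{10}
$$

Active cells also satisfy $\delta_{\boldsymbol\nu}\le CK^{-1/2}$. Hence (7) gives

$$
\mu(Q)\le C\big(|Q|+K^{-1/2}\big)\qquad\text{for every box }Q\text{ with sides at most }1. \tag{11}
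$$

### 1.4 The grid equation

Let $D=\operatorname{diag}_{\mathbf k\in\mathcal K}\big(\sum_l(k_l+\frac12)\big)$ be the matrix of $H_0$ on $\mathcal V_K$. Since $\sum_l(k_l+\frac12)\le N\langle\mathbf k\rangle$, we have $\|D\|\le NK$. Choose any matrix $U$ with $\|U-F\|\le\varepsilon$, and put

$$
T=UDU^*,\qquad \mathcal W(t)=\operatorname{diag}_m\big(W(\xi_m,t)\big).
$$

We approximate $S\psi(t)$ by the solution $y(t)\in\mathbb C^M$ of

$$
i\dot y=(T+\mathcal W(t))\,y,\qquad y(0)=S\psi(0). \tag{12}
$$

The corresponding wave function is $\psi_{\mathcal K}=\sum_{\mathbf k\in\mathcal K}(U^*y)_{\mathbf k}\varphi_{\mathbf k}$.

The matrix in (12) is Hermitian for every choice of $U$. Thus $\|y\|$ is conserved exactly, and so is the discrete energy if $W$ is independent of time.

Two choices of $U$ matter. One is the rapidly applicable matrix $\tilde F$ of Section 3. The other is the isometry $FG^{-1/2}$. For an $\varepsilon$-accurate rule, its distance to $F$ is $\|I-G^{1/2}\|\le\varepsilon$.

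## 2 Discretization in time

With $U=\tilde F$, equation (12) can be passed to any integrator based on matrix-vector products, such as the Magnus–Lanczos schemes used in [6]. The Lanczos process then acts on an exactly Hermitian matrix.

Since the potential is diagonal, we can also use Strang splitting with step size $h$:

$$
y^{n+1}=e^{-ih\mathcal W_n/2}\,e^{-ihT}\,e^{-ih\mathcal W_n/2}\,y^n,\qquad \mathcal W_n=\mathcal W\big((n+\tfrac12)h\big),\quad y^0=S\psi(0). \tag{13}
$$

This scheme is unitary and time-reversible. For $U=FG^{-1/2}$, the middle factor is

$$
e^{-ihT}=I+U(e^{-ihD}-I)U^* .
$$

Evaluating this formula with $\tilde F$ in place of $U$ changes a step by at most $C\varepsilon Kh$ in norm. Up to time $t=nh$, the computed solution thus differs from the unitary one by at most $(e^{C\varepsilon Kt}-1)\|y^0\|$.

## 3 The fast transform

For $\mathbf p\in\{1,2,4,\dots\}^N$, define the dyadic block

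$$
\mathcal B_{\mathbf p}=\{\mathbf k:\ p_l/2<1+k_l\le p_l\text{ for all }l\}.
$$

We use the following known result [13]. An expansion of length $p$ in orthogonal polynomials given by their three-term recurrence can be evaluated at $p$ prescribed points by a linear algorithm with $\mathcal O(p\ln^2(2p))$ operations. The same holds for the transposed map.

**Lemma 2.** *For the rule (9), there is a real matrix $\tilde F$ with $\|\tilde F-F\|\le\varepsilon$ such that $\tilde F$ and $\tilde F^T$ can be applied to a vector in $\mathcal O(K\ln^{3N+2}(K/\varepsilon))$ operations.*

*Proof.* *Local interpolation:* Given $p$, put $r=\sqrt{12(p+\Lambda)}$ and cut $[-r,r]$ into $\lceil4r^2\rceil$ equal intervals. Let $J_pu$ be the piecewise polynomial that interpolates $u$ at $\Lambda$ Chebyshev points in each interval and vanishes outside $[-r,r]$. It depends on $\mathcal O(p\Lambda^2)$ values of $u$.

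For $k<p$, formula (3) gives $|\varphi_k^{(\Lambda)}|\le(2(p+\Lambda))^{\Lambda/2}$. The intervals have length at most $1/(2r)$, so the interpolation error is at most $24^{-\Lambda/2}$. Together with Lemma 1(i), this yields $|J_p\varphi_k-\varphi_k|\le e^{-\Lambda}$ on $\mathbb R$.

For $\mathbf k\in\mathcal K\cap\mathcal B_{\mathbf p}$, set

$$
\tilde F_{m\mathbf k}=\sqrt{\omega_m}\,\prod_l(J_{p_l}\varphi_{k_l})(\xi_{m,l}).
$$

Since $\omega_m\le C$, we obtain $\|\tilde F-F\|_F\le C(M|\mathcal K|)^{1/2}e^{-\Lambda}\le\varepsilon$ for large $C_0$.

*Operation count:* There are $\mathcal O(\Lambda^N)$ blocks meeting $\mathcal K$, and each has $\prod_lp_l\le2^NK$. For each block, evaluate its part of the expansion on the tensor grid of interpolation points, one direction at a time. This takes $\mathcal O(K\Lambda^{2N+2})$ operations. Then interpolate to all nodes in $\mathcal O(M\Lambda^N)$ operations. By (10), the total is $\mathcal O(K\Lambda^{3N+2})$. Transposing the steps and reversing their order applies $\tilde F^T$. ∎

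## 4 Error analysis

### 4.1 Error due to quadrature

**Theorem 1.** *For all $K\ge2$ and $0<\varepsilon\le1/2$, the rule (9) is $\varepsilon$-accurate and has at most $C(N)\,K\ln^N(K/\varepsilon)$ nodes.*

*Proof.* The size bound is (10). Fix $\mathbf j,\mathbf k\in\mathcal K$. For an active cell, let $E^{\boldsymbol\nu}_{\mathbf{jk}}$ be the error of its lattice sum as an approximation to $\int\chi_{\boldsymbol\nu}\varphi_{\mathbf j}\varphi_{\mathbf k}$.

*Localization in space:* Call $\mathbf k$ *absent* from the cell $\boldsymbol\nu$ if there is an $l$ with $\nu_l\ge1$ and $96k_l\le L_{\nu_l}^2$. On the support of $\chi_{\boldsymbol\nu}$, we then have $x_l^2\ge\max(6k_l,16\Lambda)$. By Lemma 1(i),

$$
|\varphi_{k_l}(x_l)|\le e^{-x_l^2/12}\le e^{-\Lambda}.
$$

If $\mathbf k$ is not absent, then $\ell_{\boldsymbol\nu}^2\le96^N\langle\mathbf k\rangle$, so the cell is active. Thus $\mathbf k$ is absent from all inactive cells. By Cauchy–Schwarz, their total contribution to $\int\varphi_{\mathbf j}\varphi_{\mathbf k}$ is at most

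$$
\Big(N\int_{x^2\ge16\Lambda}e^{-x^2/6}dx\Big)^{1/2}\le Ce^{-\Lambda}.
$$

If $\mathbf j$ or $\mathbf k$ is absent from an active cell, we bound the sum and the integral separately. By (7), this gives $|E^{\boldsymbol\nu}_{\mathbf{jk}}|\le CK^{1/2}\Lambda^{N/2}e^{-\Lambda}$. From now on, the cell is active and neither index is absent.

*Localization in frequency:* Put

$$
f_l=\chi_{\nu_l}\varphi_{j_l}\varphi_{k_l},\qquad B_l=12\sqrt{\max(j_l,k_l)+\Lambda}.
$$

Cauchy–Schwarz gives $|\hat f_l|\le1$. Write $\hat f_l=(2\pi)^{-2}\hat\chi_{\nu_l}*\hat\varphi_{j_l}*\hat\varphi_{k_l}$, and let $|\tau|=sB_l$ with $s\ge1$.

In the convolution at $\tau$, one of the three arguments has modulus at least $4s\sqrt{\max(j_l,k_l)+\Lambda}$. If it belongs to a Hermite factor, that factor is at most $Ce^{-s^2\Lambda}\le Ce^{-\Lambda}s^{-2}$ by Lemma 1(i). If it belongs to the window, that factor is at most $2L_{\nu_l}(4s)^{-\Lambda}\le2L_{\nu_l}e^{-\Lambda}s^{-2}$ by (8).

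We estimate the other two factors in $L^1$. The Hermite factors have $L^1$ norm at most $C\sqrt K$. The window factor has $L^1$ norm at most $8L_{\nu_l}\sqrt\Lambda$, and $L_{\nu_l}\le C\sqrt{K\Lambda}$. Hence

$$
|\hat f_l(\tau)|\le C\sigma\,(B_l/|\tau|)^2\quad\text{for }|\tau|\ge B_l,\qquad \sigma=K^2\Lambda e^{-\Lambda}. \tag{14}
$$

For large $C_0$, we have $\sigma\le1$.

*The geometric mean:* If $\nu_l=0$, then $B_l\le12\sqrt{\Lambda(1+j_l)(1+k_l)}$. If $\nu_l\ge1$, then $\min(j_l,k_l)>L_{\nu_l}^2/96>\Lambda$, since neither index is absent. In this case,

$$
B_l^2\le288\max(j_l,k_l)\le288\cdot96\,\frac{j_lk_l}{L_{\nu_l}^2}\le167^2\,\frac{j_lk_l}{L_{\nu_l}^2}.
$$

Multiplying these bounds gives the decisive estimate

$$
\prod_lB_l\le167^N\frac{\Lambda^{z/2}}{\ell_{\boldsymbol\nu}}\sqrt{\langle\mathbf j\rangle\langle\mathbf k\rangle}<\frac{\gamma}{\delta_{\boldsymbol\nu}}. \tag{15}
$$

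*Poisson summation:* Cover $\mathbb R^N$ by the closed boxes $\prod_l[i_lB_l,(i_l+1)B_l]$ with $\mathbf i\in\mathbb Z^N$. By (15), each contains at most one point of $\Gamma'_{\delta_{\boldsymbol\nu}}$. The $2^N$ boxes with all $i_l\in\{-1,0\}$ contain the origin, hence no other lattice point. By (14), the suprema of $|\hat f_l|$ over the intervals with $i_l\notin\{-1,0\}$ sum to at most $C\sigma$. Therefore

$$
|E^{\boldsymbol\nu}_{\mathbf{jk}}|\le\sum_{0\ne\tau\in\Gamma'_{\delta_{\boldsymbol\nu}}}\prod_l|\hat f_l(\tau_l)|\le(2+C\sigma)^N-2^N\le C\sigma .
$$

Poisson's formula applies because the integrand is continuous with compact support and the series converges absolutely.

*Error accumulation:* There are at most $C\Lambda^N$ active cells. Collecting all cases, we find

$$
|G_{\mathbf{jk}}-\delta_{\mathbf{jk}}|\le Ce^{-\Lambda}+\sum_{\boldsymbol\nu\text{ active}}|E^{\boldsymbol\nu}_{\mathbf{jk}}|\le CK^2\Lambda^{2N}e^{-\Lambda}\le\frac{\varepsilon}{|\mathcal K|}, \tag{16}
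$$

provided $C_0$ is large enough. Hence $\|G-I\|\le\varepsilon$. ∎

*Remark:* This gives an approximate counterpart of [6, Lemma 1] on the reduced index set. Let $W^{\mathrm{pol}}$ have degree at most $R$ in each variable, and use the rule for $K'=(R+1)^NK$. For $u,v\in\mathcal V_K$ we have $W^{\mathrm{pol}}u\in\mathcal V_{K'}$. With the commuting matrices $\Xi^{(l)}=\operatorname{diag}_m(\xi_{m,l})$, it follows that

$$
\big|\big(W^{\mathrm{pol}}(\Xi^{(1)},\dots,\Xi^{(N)})Su,\,Sv\big)-(W^{\mathrm{pol}}u,v)\big|\le\varepsilon\,\|W^{\mathrm{pol}}u\|\,\|v\| .
$$

No decay of the coefficients is needed. Also, every downward closed index set with at most $K$ elements lies in $\mathcal K$. So the single rule (9) serves all such sets.

### 4.2 Error due to aliasing

Let $\mathcal H^\beta$ be the space of functions $u=\sum u_{\mathbf k}\varphi_{\mathbf k}$ of mixed Hermite regularity $\beta$. Its norm, and the error level that we use, are given by

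$$
\|u\|_\beta^2=\sum_{\mathbf k\in\mathbb N^N}\langle\mathbf k\rangle^{2\beta}|u_{\mathbf k}|^2,\qquad \eta_\beta=K^{-\beta}(\ln K)^{(N-1)/2}.
$$

Clearly $\|(I-P)u\|\le K^{-\beta}\|u\|_\beta$ and $\|H_0u\|_\beta\le N\|u\|_{\beta+1}$.

**Lemma 3.** *Let $\beta>1/4$. Then $\mathcal H^\beta$ embeds in the bounded continuous functions, and the rule (9) satisfies $\|S(I-P)u\|\le C\eta_\beta\|u\|_\beta$.*

*Proof.* Let $v$ have its coefficients in $\mathcal B_{\mathbf p}$, where $\prod_lp_l=2^i$. Tile $\mathbb R^N$ by boxes $Q$ with sides $p_l^{-1/2}$. The one-dimensional Sobolev inequality, applied in each variable, gives

$$
\sup_Q|v|^2\le\frac C{|Q|}\sum_{\alpha\in\{0,1\}^N}\mathbf p^{-\alpha}\int_Q|\partial^\alpha v|^2 .
$$

By (4), it follows that $\sum_Q\sup_Q|v|^2\le C2^{i/2}\|v\|^2$. Together with (11), this yields

$$
\|v\|_\infty^2\le C2^{i/2}\|v\|^2,\qquad \|Sv\|^2\le C\big(1+(2^i/K)^{1/2}\big)\|v\|^2 .
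$$

We have $\|v\|\le C2^{-i\beta}\|v\|_\beta$, and there are at most $(i+1)^{N-1}$ blocks for each $i$. So the block expansion of $u$ converges uniformly, which proves the embedding.

Only blocks with $2^i>K$ contribute to $(I-P)u$. Cauchy–Schwarz now gives

$$
\|S(I-P)u\|^2\le C\|u\|_\beta^2\sum_{2^i>K}(i+1)^{N-1}(2^i/K)^{1/2}2^{-2i\beta}\le C\eta_\beta^2\|u\|_\beta^2 .\qquad∎
$$

### 4.3 Error of the propagated solution

**Theorem 2.** *Let $\beta>1/4$ and $a\ge\beta+1$. Use the rule (9) with $\varepsilon=K^{-a}$, so that $M\le C|\mathcal K|\ln K$, and let $\|U-F\|\le\varepsilon$. Let $W$ be real and continuous, and let $\psi$ solve (1) in the sense of distributions. With $y$ from (12), put*

$$
e(t)=\|y(t)-S\psi(t)\|+\|\psi_{\mathcal K}(t)-\psi(t)\| .
$$

(a) *If $W$ is bounded and $\psi,W\psi\in C([0,t];\mathcal H^\beta)$, then*

$$
e(t)\le C\eta_\beta(1+t)\max_{s\le t}\Big((1+\|W\|_\infty)\|\psi(s)\|_\beta+\|(W\psi)(s)\|_\beta\Big).
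$$

(b) *If $\psi\in C([0,t];\mathcal H^{\beta+1})$, then, with no further condition on $W$,*

$$
e(t)\le C\eta_\beta(1+t)\max_{s\le t}\|\psi(s)\|_{\beta+1}.
$$

(c) *Let $\psi^n$ be the Strang approximations without discretization in space. That is, $\psi^0=\psi(0)$, $\phi^n=e^{-ihW_n/2}\psi^n$ and $\psi^{n+1}=e^{-ihW_n/2}e^{-ihH_0}\phi^n$, where $W_n=W(\cdot,(n+\frac12)h)$. If $\phi^j\in\mathcal H^{\beta+1}$ for $j<n$, then (13) satisfies*

$$
\|y^n-S\psi^n\|\le C\eta_\beta\,nh\,\max_{j<n}\|\phi^j\|_{\beta+1}.
$$

*The constants depend only on $N$, $\beta$ and $a$.*

*Proof.* *Reduction to a defect estimate:* By Theorem 1, we have $\|U\|\le2$, and both $U^*U$ and $U^*F$ are within $C\varepsilon$ of $I$. Moreover, $\varepsilon\|D\|\le C\eta_\beta$. Let $c(t)$ be the coefficient vector of $P\psi(t)$. Lemma 3 gives

$$
\|Uc-S\psi\|\le C\eta_\beta\|\psi\|_\beta. \tag{17}
$$

It follows that $\|\psi_{\mathcal K}-\psi\|\le2\|y-S\psi\|+C\eta_\beta\|\psi\|_\beta$. So only the error on the grid needs to be bounded. Since $T+\mathcal W$ is Hermitian, every $C^1$ curve $w$ with defect $d=i\dot w-(T+\mathcal W)w$ satisfies

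$$
\|y(t)-w(t)\|\le\|y(0)-w(0)\|+\int_0^t\|d(s)\|\,ds. \tag{18}
$$

*Part (a):* Take $w=Uc$. Testing (1) with Hermite functions gives $i\dot c=Dc+g$, where $g$ is the coefficient vector of $P(W\psi)$. Hence

$$
d=UD(I-U^*U)c+(U-F)g-\mathcal W(U-F)c+(Fg-\mathcal WFc).
$$

Sampling commutes with multiplication, that is, $S(W\psi)=\mathcal WS\psi$. Therefore

$$
Fg-\mathcal WFc=\mathcal WS(I-P)\psi-S(I-P)(W\psi).
$$

By Lemma 3, we get $\|d\|\le C\eta_\beta\big((1+\|W\|_\infty)\|\psi\|_\beta+\|W\psi\|_\beta\big)$. Now apply (17) and (18).

*Part (b):* By Lemma 3, the functions $\psi$, $H_0\psi$ and $W\psi$ are continuous in $(x,t)$. So (1) holds pointwise, and we may take $w=S\psi$. The potential cancels from the defect:

$$
d=SH_0\psi-TS\psi=(FD-UDU^*F)c+S(I-P)H_0\psi-TS(I-P)\psi .
$$

The three terms are bounded by $C\varepsilon K\|\psi\|$, $C\eta_\beta\|\psi\|_{\beta+1}$ and $CK\eta_{\beta+1}\|\psi\|_{\beta+1}$, respectively. Since $y(0)=w(0)$, estimate (18) gives

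$$
\|y(t)-S\psi(t)\|\le C\eta_\beta\,t\,\max_{s\le t}\|\psi(s)\|_{\beta+1}. \tag{19}
$$

*Part (c):* The flow $e^{-itH_0}$ preserves $\|\cdot\|_{\beta+1}$. So (19) with $W=0$ gives

$$
\|e^{-ihT}S\phi^j-Se^{-ihH_0}\phi^j\|\le C\eta_\beta h\|\phi^j\|_{\beta+1}.
$$

The potential steps are exact on the grid. As (13) is unitary, these local errors add up to the stated bound. ∎

*Remark:* In terms of the number of nodes, the bound in (a) is $M^{-\beta}$ up to logarithms. No method with values in a fixed $M$-dimensional subspace of $L^2$ has a higher order, even for $W=0$. Indeed, some unit vector in the span of the functions $\varphi_{(k,0,\dots,0)}$ with $k\le M$ is orthogonal to that subspace. Its $\mathcal H^\beta$ norm is at most $(M+1)^\beta$.

## 5 The optimal number of nodes

**Theorem 3.** *Let $N\ge2$ and $a>0$. There are constants $c,C>0$, depending only on $N$ and $a$, such that for all $K\ge2$ and $K^{-a}\le\varepsilon\le1/2$,*

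$$
c\,|\mathcal K|\ln(1/\varepsilon)\le M(K,\varepsilon)\le C\,|\mathcal K|\ln(1/\varepsilon).
$$

*In particular, the explicit rule (9) has the optimal order of size for $\varepsilon=K^{-a}$.*

### 5.1 Proof of the lower bound

Let $\mu$ be any $\varepsilon$-accurate rule. We shall find many disjoint regions, each of which contains at least $cK$ nodes.

*Mass of a region:* Let $q_1,\dots,q_N$ be positive integers with $\bar q=\prod_lq_l\le3^{-N}K$. Put

$$
\rho(x)=\prod_lq_l^{-2}x_l^2\,\Pi_{q_l}(x_l,x_l).
$$

The functions $\rho$, $\rho\,x_l^2/q_l$ and $\rho\,q_l/x_l^2$ are sums of squares of elements of $\mathcal V_K$. By the moment formulas in Section 1.1, the first has Lebesgue integral $2^{-N}$, and the others have integrals at most $C$. By (6), integration against $\mu$ changes these values by a factor between $1/2$ and $3/2$.

Markov's inequality thus provides an integer $\lambda=\lambda(N)\ge2$ such that

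$$
\int_{Z_{\mathbf q}}\rho\,d\mu\ge2^{-N-2},\qquad Z_{\mathbf q}=\{x:\ q_l/\lambda\le x_l^2<\lambda q_l\text{ for all }l\}.
$$

On $Z_{\mathbf q}$, Lemma 1(iii) gives $\rho\le C\bar q^{-1/2}$. Hence

$$
\mu(Z_{\mathbf q})\ge c\,\bar q^{1/2}. \tag{20}
$$

*A nonnegative kernel:* Define

$$
\Phi_p(x,y)=\Pi_p\big(x/\sqrt2,\,y/\sqrt2\big)^2=\sum_{j,k<p}g_{jk}(x)g_{jk}(y),\qquad g_{jk}(x)=\varphi_j(x/\sqrt2)\,\varphi_k(x/\sqrt2).
$$

Each $g_{jk}$ is $e^{-x^2/2}$ times a polynomial of degree at most $2p-2$. So $\Phi_p$ is pointwise nonnegative, and it is the kernel of a positive semidefinite operator $A_p$ with range in $\operatorname{span}\{\varphi_k:k\le2p-2\}$.

By Lemma 1(iii), we have $\int\Phi_p(x,y)\,dy\le2\sqrt p$ and $\int\Phi_p(x,x)\,dx\le2p^{3/2}$. Using Schur's test for the norm, we obtain

$$
\|A_p\|\le2p^{1/2},\qquad \operatorname{tr}A_p\le2p^{3/2},\qquad \operatorname{tr}(A_pA_{p'})\le4\sqrt{pp'}\,\min(p,p'). \tag{21}
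$$

The last bound follows from the first two.

*Squares of the weights:* Suppose now that

$$
\varepsilon^2K\le\bar q\le(32\lambda)^{-N}K, \tag{22}
$$

and let $s=\lfloor(32\lambda)^{-N}K/\bar q\rfloor\ge1$. We stretch $\mathbf q$ in two different directions:

$$
\mathbf p=16\lambda\,(sq_1,q_2,q_3,\dots,q_N),\qquad \mathbf p'=16\lambda\,(q_1,sq_2,q_3,\dots,q_N).
$$

Then $2^{-N-1}K\le\prod_lp_l=\prod_lp_l'\le2^{-N}K$. Thus $A=\bigotimes_lA_{p_l}$ and $A'=\bigotimes_lA_{p_l'}$ have their ranges in $\mathcal V_K$. We regard them as matrices indexed by $\mathcal K$, and write $\Phi$ and $\Phi'$ for their kernels.

For $x\in Z_{\mathbf q}$, we have $x_l^2/2\le\min(p_l,p_l')/32$. So Lemma 1(iii) gives $\Phi(x,x)\ge cK$ and $\Phi'(x,x)\ge cK$. Both kernels are nonnegative, so we may keep only diagonal terms in the following double integral:

$$
\begin{aligned}
cK^2\sum_{\xi_m\in Z_{\mathbf q}}\omega_m^2
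&\le\iint\Phi\,\Phi'\,d\mu\,d\mu=\operatorname{tr}(AGA'G)=\|A^{1/2}G(A')^{1/2}\|_F^2\\
&\le2\operatorname{tr}(AA')+2\varepsilon^2\|A\|\operatorname{tr}A'\\
&\le C(K\bar q+\varepsilon^2K^2)\le CK\bar q .
\end{aligned}
$$

Here we wrote $G=I+(G-I)$ and then used (21) and (22). By Cauchy–Schwarz and (20),

$$
\#\{m:\xi_m\in Z_{\mathbf q}\}\ge\frac{\mu(Z_{\mathbf q})^2}{\sum_{\xi_m\in Z_{\mathbf q}}\omega_m^2}\ge cK. \tag{23}
$$

*Number of regions:* We may replace $\varepsilon$ by $\max(\varepsilon,K^{-1/4})$. The rule remains accurate, and $\ln(1/\varepsilon)$ changes by a factor bounded in terms of $a$.

Take $q_l=\lambda^{2i_l}$ with $\mathbf i\in\mathbb N^N$. The corresponding regions $Z_{\mathbf q}$ are disjoint. If $\varepsilon\le\varepsilon_0(N)$ is small enough, condition (22) holds for at least $c\ln(1/\varepsilon)$ values of $\sum_li_l$. Each of these values is at least $c\ln K$, because $\varepsilon^2K\ge\sqrt K$. Each is therefore attained by at least $c(\ln K)^{N-1}$ multi-indices. Now (23) gives

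$$
M\ge cK(\ln K)^{N-1}\ln(1/\varepsilon).
$$

If $\varepsilon>\varepsilon_0$, it suffices to note that $G$ is invertible, so that $M\ge|\mathcal K|$. ∎

### 5.2 Proof of the upper bound

We use a theorem of Cohen, Nelson and Woodruff [9, Section 4], which extends [5]. For a real matrix $X$, an integer $r\ge1$ and $0<\theta<1/2$, there is a real diagonal matrix $\Sigma$ with $\mathcal O(r/\theta^2)$ nonzero entries such that

$$
\|X^T\Sigma^2X-X^TX\|\le\theta\big(\|X\|^2+\|X\|_F^2/r\big). \tag{24}
$$

Start from the rule (9) for accuracy $\varepsilon/2$. Then $\Lambda\le C\ln K$. Call an active cell *light* if

$$
\text{(L1)}\quad\prod_lL_{\nu_l}^2\le\varepsilon^8K,\qquad\text{or}\qquad\text{(L2)}\quad z(\boldsymbol\nu)\ge1\ \text{ and }\ \varepsilon^4\ln K\ge1 .
$$

Call the other active cells *heavy*. We keep the heavy cells and subsample the light ones.

*Heavy cells:* We have $\prod_lL_{\nu_l}^2=\ell_{\boldsymbol\nu}^2(64\Lambda)^z$. If a heavy cell has $z\ge1$, then $\Lambda\le C\varepsilon^{-4}$, since (L2) fails. As (L1) fails too, every heavy cell satisfies

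$$
c\,\varepsilon^{8+4N}K\le\ell_{\boldsymbol\nu}^2\le96^NK .
$$

For given $z<N$, this confines $\sum_l\nu_l$ to at most $C\ln(1/\varepsilon)$ values. So there are at most $C\ln(1/\varepsilon)(\ln K)^{N-z-1}$ such cells, each with at most $CK\Lambda^z$ nodes.

The cell $\boldsymbol\nu=0$ has at most $CK\Lambda^N$ nodes. Since $\ell_0=1$, it can be heavy only if $\ln K\le C\ln(1/\varepsilon)$. Altogether, the heavy cells have at most $C|\mathcal K|\ln(1/\varepsilon)$ nodes.

*Light cells:* If there are none, we are done. Otherwise (L1) or (L2) implies $\varepsilon^{-2}\le K$. Let $X$ consist of the rows of $F$ that belong to light cells, and let $\Omega$ be the union of the supports of their windows. Then $\|X\|^2\le2$, and the cellwise bound (16) gives

$$
\|X\|_F^2\le1+\sum_{\mathbf k\in\mathcal K}\int_\Omega\varphi_{\mathbf k}^2 .
$$

On cells of type (L1), we have $\prod_lx_l^2\le4^N\varepsilon^8K$. Integrating the bound of Lemma 1(ii) over level sets gives $\int|x|^{-1/2}\varphi_k^2\le C(1+k)^{-1/4}$. By Markov's inequality, these cells contribute at most

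$$
C\varepsilon^2\sum_{\mathbf k\in\mathcal K}\big(K/\langle\mathbf k\rangle\big)^{1/4}\le C\varepsilon^2|\mathcal K| .
$$

The last step uses (5) on dyadic ranges of $\langle\mathbf k\rangle$.

On cells of type (L2), some coordinate satisfies $|x_l|\le16\sqrt\Lambda$. If such cells exist, then Lemma 1(ii) and (5) with $d=N-1$ bound their contribution by

$$
C\sqrt\Lambda\sum_{k<K}(1+k)^{-1/2}\,\frac{K}{1+k}\,(\ln K)^{N-2}\le\frac{C|\mathcal K|}{\sqrt{\ln K}}\le C\varepsilon^2|\mathcal K| .
$$

Hence $\|X\|_F^2\le r$ for a positive integer $r\le2+C\varepsilon^2|\mathcal K|$.

*Subsampling:* Apply (24) with $\theta=\varepsilon/6$, and multiply each weight $\omega_m$ of a light cell by $\Sigma_{mm}^2$. At most $C(\varepsilon^{-2}+|\mathcal K|)\le C|\mathcal K|$ of these weights remain positive. The Gram matrix changes by at most $3\theta=\varepsilon/2$. The resulting rule is $\varepsilon$-accurate and has the required size. ∎

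## 6 Relation to the periodic problem

On the torus $(\mathbb R/2\pi\mathbb Z)^N$ with $N\ge2$, consider trigonometric polynomials $u=\sum u_{\mathbf k}e^{i\mathbf k\cdot x}$ with the mixed Sobolev norm

$$
\|u\|_{\beta,\mathrm{per}}^2=\sum_{\mathbf k}\prod_l(1+|k_l|)^{2\beta}|u_{\mathbf k}|^2 .
$$

Hyperbolic cross approximation with $M$ terms has order $M^{-\beta}$ up to logarithms. For $\beta>1/2$, unitary propagation of point values cannot reach this order, even without a potential.

**Theorem 4.** *Let $\beta>0$, and let $S$ be the sampling operator of any rule on the torus with $M$ nodes and positive weights of sum one. Let $E(t)$, $0\le t\le1$, be arbitrary unitary $M\times M$ matrices. Suppose that*

$$
\|E(t)Su-Se^{it\Delta/2}u\|\le\eta\,\|u\|_{\beta,\mathrm{per}}
$$

*for all trigonometric polynomials $u$ and all $t\in[0,1]$. Then $\eta\ge c(\beta)\,M^{-\beta/2-1/4}$.*

*Proof.* *Unavoidable aliasing:* Write $e_{j,k}(x)=e^{i(jx_1+kx_2)}$ and $\mu_{jk}=\int e_{j,k}\,d\mu$. The Fejér kernel of order $p$ is nonnegative and equals $p$ at the origin. Hence

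$$
\sum_{|j|,|k|<p}|\mu_{jk}|^2\ge\sum_{|j|,|k|<p}\Big(1-\frac{|j|}p\Big)\Big(1-\frac{|k|}p\Big)|\mu_{jk}|^2\ge p^2\sum_m\omega_m^2\ge\frac{p^2}M. \tag{25}
$$

Take $p=\lceil\sqrt{2M}\rceil$. Since $\mu_{00}=1$, the terms with $(j,k)\ne(0,0)$ on the left sum to at least one.

*Consequence of unitarity:* Fix $s\in\{0,1\}$. Let $X$ have the columns $Se_{j,s}$ and let $Y$ have the columns $Se_{0,s-k}$, where $|j|,|k|<p$. Then $(Y^*X)_{kj}=\mu_{jk}$ and $\|X\|_F^2=\|Y\|_F^2<2p$. By hypothesis,

$$
E(t)X=X\Theta_X+R_X,\qquad E(t)Y=Y\Theta_Y+R_Y,\qquad \|R_X\|,\|R_Y\|\le\eta(2p)^\beta,
$$

where the diagonal unitary matrices $\Theta_X,\Theta_Y$ contain the exact phases. Since $E(t)$ is unitary,

$$
Y^*X-\Theta_Y^*Y^*X\Theta_X=R_Y^*X\Theta_X+(E(t)Y)^*R_X .
$$

Taking Frobenius norms gives

$$
\sum_{|j|,|k|<p}|\mu_{jk}|^2\,\big|1-e^{-itd_s(j,k)/2}\big|^2\le4\eta^2(2p)^{2\beta+1},\qquad d_s(j,k)=j^2-k^2+2sk .
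$$

*Averaging in time:* For $(j,k)\ne(0,0)$, at least one of $d_0(j,k)$ and $d_1(j,k)$ is a nonzero integer. For every nonzero integer $d$,

$$
\int_0^1|1-e^{-itd/2}|^2dt\ge2-4\sin\tfrac12>0 .
$$

Integrate over $t$ and add the inequalities for $s=0$ and $s=1$. Together with (25), this gives $1\le C\eta^2(2p)^{2\beta+1}$, which is the claim. ∎

*Remarks:* Estimate (25) also rules out a periodic version of Theorem 3. Suppose that a rule of mass one is $\varepsilon$-accurate on the Fourier cross $\prod_l(1+|k_l|)\le K$. After removing $\mu_{00}$, the numbers $\mu_{jk}$ with $|j|,|k|<K$ form a submatrix of $G-I$ of size $2K-1$. So $K^2/M\le1+2K\varepsilon^2$, and therefore $M\ge\frac13\min(K^2,K/\varepsilon^2)$.

Theorems 2 and 4 measure smoothness on different scales. A Hermite function of index $k$ has frequency about $\sqrt k$, so $\mathcal H^\beta$ involves $2\beta$ mixed derivatives. In each setting, we compare unitary grid methods with the best approximation rate for that scale.

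## Conclusion

In fixed dimension, a hyperbolically reduced Hermite basis has an approximate discrete variable representation of almost linear size. For defects $\varepsilon$ down to any fixed negative power of $K$, the necessary and sufficient number of nodes with positive weights is of order $|\mathcal K|\ln(1/\varepsilon)$, whereas exactness needs at least $K^2/4$ nodes.

The explicit rule gives a Hermitian Hamiltonian with a diagonal potential that can be applied at quasi-linear arithmetic cost. Under the assumptions of Theorem 2(a), it converges at the optimal rate up to logarithms. On the torus, unitary propagation of point values excludes the optimal rate for mixed smoothness above $1/2$.

We have not determined the best dependence of the constants on $N$, nor whether the exponent in Theorem 4 is attained.
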